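\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb{R}}

\title{Beyond Star Monotonicity: Local Convergence of the Proximal Point Algorithm for Subanalytic Minimax Problems with Bilinear Coupling and Polyhedral Nonsmoothness}
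\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Convergence proofs for nonconvex--nonconcave minimax problems usually assume a Minty-type inequality, local monotonicity, or nondegeneracy. We show that, locally, none of these is needed for finite-dimensional problems $\min_{x\in X}\max_{y\in Y}\phi_0(x)-\psi_0(y)-\langle Ax,y\rangle$, where $X,Y$ are polyhedra and $\phi_0,\psi_0$ are subanalytic and $C^{1,1}$ on each of finitely many polyhedral pieces. Near every local saddle point, however degenerate, proximal steps exist for all parameters. If the parameters are bounded away from zero, the initial distance and the total error are small, and the steps are selected locally, then the iterates stay near the saddle point and converge to a stationary point with zero gap. For smooth unconstrained problems, the limit is a local saddle point. The same conclusions hold, under the classical step size conditions, for the Chambolle--Pock method with locally solved subproblems and, when the nonsmooth terms are convex, for Tseng's extragradient method. The proof shows that a weak Minty inequality with arbitrarily small violation always holds once the squared distance is replaced by a suitable strongly convex potential. Within the same class, quasar-convex partial functions give global convergence without a uniqueness assumption. Local convergence can fail for a cubic coupling, for curved convex constraints, and for curved kinks.
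\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ be locally Lipschitz, let $P\subset\R^n$ be a nonempty polyhedron, and let $K$ be a skew-symmetric matrix. We study the proximal point iteration
\begin{equation}\label{eq:T}
 w_k\in w_{k+1}+c_kT(w_{k+1}),\qquad T(w):=\partial f(w)+N_P(w)+Kw,
\end{equation}
and its inexact versions. Here $\partial f$ is the Clarke subdifferential and $N_P$ is the normal cone. For convex $f$, the operator $T$ is maximally monotone and the theory of \cite{Rock} applies. For $K=0$, proximal minimization decreases $f$, and its convergence for subanalytic $f$ follows from the \L ojasiewicz inequality \cite{AB}. When $f$ is nonconvex and $K\neq0$, neither the distance to a zero nor the value of $f$ has to decrease.

This is the situation for the bilinearly coupled minimax problem
\begin{equation}\label{eq:minimax}
 \min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=\phi_0(x)-\psi_0(y)-\ip{Ax}{y},
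\end{equation}
whose saddle operator has the form \eqref{eq:T}. Brito, Lara and Yuan \cite{BLY} treated the unconstrained problem in Hilbert spaces. Their hypothesis is star monotonicity at a saddle point $a=(x^\ast,y^\ast)$, that is,
\begin{equation}\label{eq:star}
 \ip{\xi}{w-a}\geq0,\qquad\forall~(w,\xi)\in\gph(T).
\end{equation}
Together with a closedness condition, this gives the existence of all proximal steps. For convergence to $a$ they require more: strong star monotonicity or, in finite dimensions, quasar-convex partial functions with unique minimizers. They also show that \eqref{eq:star} at one zero of a general operator does not imply convergence.

A saddle point need not satisfy \eqref{eq:star}, even locally and for polynomial data. We therefore ask whether the saddle point property alone makes the algorithm converge locally. For minimization, the corresponding fact is classical: local minimizers of analytic functions are stable for the gradient flow, while this can fail for $C^\infty$ functions \cite{AK}.

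We give an affirmative answer when the data are subanalytic and their nonsmoothness is polyhedral (Definition~\ref{def:class}). Let $G(x,y):=\mathcal L(x,y^\ast)-\mathcal L(x^\ast,y)$ be the gap. For every $\varrho>0$, we construct near $a$ a $1$-strongly convex function $\Theta$, minimized at $a$, such that
\begin{equation}\label{eq:hidden}
 \ip{\xi}{\nabla\Theta(w)}\geq G(w)-\varrho\norm{\xi}^2
\end{equation}
for all $(w,\xi)\in\gph(T)$ with $w$ near $a$. For $\Theta=\frac12\norm{\cdot-a}^2$, this would imply the weak Minty condition of \cite{DDJ}. That condition is a hypothesis in the Euclidean geometry, whereas \eqref{eq:hidden} holds automatically.

Earlier convergence results add an assumption at the solution. Local monotonicity and cohypomonotonicity are used in \cite{CoP,Pen}, and submonotonicity with metric subregularity in \cite{LT}. Oblique weak Minty conditions are used for the proximal point and Chambolle--Pock methods in \cite{ELP,EPLP}. For smooth games, linearization gives local convergence under spectral conditions on the Jacobian \cite{DP,WC}. Example~\ref{ex:degenerate} is a polynomial problem covered by our results in which the Jacobian is singular, metric subregularity fails, and the weak Minty condition fails for every parameter.

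The potential is built from Lipschitz stratifications \cite{Pa88,Pa94}, which have been applied to subgradient methods in \cite{CS,LS}. Functions of class $C^1$ whose gradients are tangent to a stratification were constructed in \cite{DL}. Gradients tangent to linear subspaces were used in \cite{KKM} to study products of projections. To handle the coupling we need a quantitative form of tangency: the derivative of each of finitely many functions $h$ along $\nabla\Theta$ is $h\log(1/|h|)+O(|h|)$. The coefficient of the logarithm is the same for all of them. As a result, the leading terms produced by $K$ either cancel by skew-symmetry or are absorbed by the gap.

\medskip
{\bf Our contributions.} Let $X,Y$ be polyhedra and let $\phi_0,\psi_0$ be as in Definition~\ref{def:class}.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
\item \emph{Existence and local convergence.} Near every local saddle point, proximal steps exist for all $c>0$ (Proposition~\ref{prop:existence}). Inexact sequences with a nearby start, small summable errors, local steps and $\inf_kc_k>0$ remain nearby and converge to a stationary point with zero gap (Theorem~\ref{thm:local}).

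\item \emph{Splitting and explicit methods.} The conclusion extends to the Chambolle--Pock method with locally solved subproblems, to Tseng's method when the nonsmooth terms are convex, and to the extragradient method in the smooth unconstrained case. The step size conditions are those of the convex theory (Corollary~\ref{cor:minimax}).

\item \emph{Global convergence.} For unconstrained problems in this class with quasar-convex partial functions, summable errors and $\inf_kc_k>0$, the whole sequence converges without the uniqueness assumption of \cite{BLY} (Corollary~\ref{cor:quasar}).

\item \emph{Sharpness.} A global saddle point can be unstable if the coupling is cubic, if the constraints are convex but curved, or if $\phi_0,\psi_0$ have curved kinks (Examples~\ref{ex:cubic} and~\ref{ex:curved}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Inequality \eqref{eq:hidden} is established in Section~\ref{sec:minty} and applied to the algorithm in Section~\ref{sec:ppa}. Minimax problems and counterexamples are in Section~\ref{sec:minimax}, and final comments in Section~\ref{sec:conclusions}.

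\section{Preliminaries and Basic Definitions}\label{sec:prelim}

Open and closed Euclidean balls are denoted by $B(x,r)$ and $\overline B(x,r)$, polyhedra are closed and convex, and $J_c:=(\Id+cT)^{-1}$. The constants in $O(\cdot)$ and $\lesssim$ depend only on the fixed data. For a vector or scalar $h$, we put
\[
 \Lambda(h):=h\log(1/\norm h),\qquad\Lambda(0):=0.
\]
A product of zero and a logarithm is always read as zero. Since $t\log(1/t)\leq1$ for $t>0$,
\begin{equation}\label{eq:log}
 \norm{\Lambda(h)-\log(1/r)\,h}\leq r\qquad\text{whenever }\norm h\leq r.
\end{equation}
In particular, $\Lambda(h)=(\Lambda(h_1),\dots,\Lambda(h_n))+O(\norm h)$.

We refer to \cite{BM,vdDM} for subanalytic geometry. Bounded subanalytic sets are definable in the o-minimal structure $\R_{\rm an}$, so definable choice and the monotonicity theorem, with bounds uniform in parameters, are available. A Lipschitz subanalytic function $h$ has one-sided directional derivatives $h'(x;v)$, which are Lipschitz in $v$.

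\begin{definition}[The class $\mathcal P$]\label{def:class}
A function $f:\R^n\to\R$ is \emph{of class $\mathcal P$} if $\R^n$ is covered by finitely many polyhedra, on each of which $f$ agrees with a subanalytic function that has a locally Lipschitz gradient on an open set containing that polyhedron.
\end{definition}

Such functions are locally Lipschitz, and the class is stable under sums and affine substitutions. It contains all analytic functions, such as the Cauchy loss, and all continuous piecewise linear-quadratic functions, such as the $\ell_1$ and capped $\ell_1$ penalties. It also contains the data of the game in \cite[Example~5.8]{BLY}. It does not contain the Euclidean norm when $n\geq2$.

Throughout Sections~\ref{sec:prelim}--\ref{sec:ppa}, $T$ is given by \eqref{eq:T} with $f$ of class $\mathcal P$. Its graph is closed.

\begin{definition}[Equilibrium]\label{def:eq}
A point $a\in P$ is an \emph{equilibrium} if its \emph{gap function}
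\[
 G(w):=f(w)-f(a)+\ip{Ka}{w-a}
\]
is nonnegative on a neighborhood of $a$ in $P$.
\end{definition}

Equilibria are zeros of $T$. For \eqref{eq:minimax}, they are the local saddle points (Section~\ref{sec:minimax}).

\begin{lemma}[Conical coordinates]\label{lem:fan}
Let $b\in\R^n$. There are an open ball $U$ centered at $b$ and a finite partition of $\R^n$ into cones $\Delta=\{b+\Gamma s:\,s\in\,]0,\infty[^d\}$, with $0\leq d\leq n$ and $\Gamma$ injective, such that:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
\item on $\overline\Delta\cap U$, $f$ agrees with a subanalytic function $f_\Delta$ with Lipschitz gradient on $U$;
\item if $w\in\Delta\cap U\cap P$, then $\overline\Delta\cap U\subset P$, and $\Gamma^\top u=\Gamma^\top\nabla f_\Delta(w)$ for all $u\in\partial f(w)+N_P(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the hyperplanes that define $P$ and the pieces of $f$, keep those through $b$, and add the coordinate hyperplanes through $b$. Take the relatively open cones of a simplicial subdivision of the resulting fan. For small $U$, each defining affine function has constant sign on $\Delta\cap U$. This gives (i) and the inclusion in (ii), whence $N_P(w)\perp\ran\Gamma$.

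By \cite[Theorem~2.5.1]{Clarke}, $\partial f(w)$ is the convex hull of the vectors $\nabla f_{\Delta'}(w)$, where $\Delta'$ is an $n$-dimensional cone with $w\in\overline{\Delta'}$. For such a cone, $\Delta\subset\overline{\Delta'}$, so $f_{\Delta'}=f_\Delta$ on $\Delta\cap U$. Differentiating along $\Delta$ completes the proof.
\end{proof}

A \emph{stratification} of $\R^N$ will mean a filtration $\emptyset=S^{-1}\subset S^0\subset\dots\subset S^N=\R^N$ in which $S^0\neq\emptyset$, the sets $S^0,\dots,S^{N-1}$ are compact and subanalytic, and each $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The connected components of these submanifolds are the \emph{strata}. We write $d_j$ for the distance to $S^j$, $\Pi_x$ for the orthogonal projector onto the tangent space at $x$ of the stratum through $x$, and $Q_x:=\Id-\Pi_x$. A vector $t$ is \emph{tangent at $x$} if $Q_xt=0$. A vector field is \emph{stratified} if it is tangent at each point of its domain.

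We rely on the following four known results.

\begin{theorem}[Lipschitz stratification {\cite[Proposition~1.5]{Pa88}, \cite{Pa94}}]\label{thm:strat}
Given finitely many compact subanalytic subsets of $\R^N$ of dimension less than $N$, one of them a point, there is a stratification in which each of them is a union of strata, and a constant $C$ with the following property. If $1\leq j<N$ and $E$ is compact with $S^{j-1}\subset E\subset S^j$, then every stratified $\lambda$-Lipschitz field on $E$ extends to a stratified $C\lambda$-Lipschitz field on $S^j$.
\end{theorem}

Let $p\in S^i\setminus S^{i-1}$ with $1\leq i\leq N$, and let $t$ be tangent at $p$. Start from the field equal to $0$ on $S^{i-1}$ and to $t$ at $p$. Extending it to the successive skeleta, and then to $\R^N$ by Kirszbraun's theorem, we obtain a stratified field $\zeta$ on $\R^N$ with
\begin{equation}\label{eq:ext}
 \zeta(p)=t,\qquad\Lip(\zeta)\lesssim\norm t/d_{i-1}(p).
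\end{equation}
Since $Q_xt=Q_x(\zeta(p)-\zeta(x))$, it follows that
\begin{equation}\label{eq:angle}
 \norm{Q_x\Pi_p}\lesssim\norm{x-p}/d_{i-1}(p),\qquad\forall~x\in\R^N.
\end{equation}

\begin{theorem}[Decomposition {\cite{Ku}}]\label{thm:kurdyka}
Every compact subanalytic set is a finite union of sets $E$ in which any two points $x,y$ can be joined by an arc in $E$ of length $O(\norm{x-y})$.
\end{theorem}

\begin{theorem}[Uniformization and normal crossings {\cite[Theorem~0.1 and Section~4]{BM}}]\label{thm:unif}
Let $D$ be a compact subanalytic set and let $h_1,\dots,h_q$ be polynomials. There are a compact analytic manifold $\mathcal M$ and an analytic map $\varphi$ from $\mathcal M$ onto $D$ such that, in suitable coordinates around each point of $\mathcal M$, every $h_i\circ\varphi$ is either zero or a monomial times a nonvanishing analytic function.
\end{theorem}

\begin{theorem}[Whitney--Glaeser extension {\cite{Gl}}]\label{thm:whitney}
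Let $E\subset\R^N$ be bounded, and let $\omega:E\to\R^N$ be Lipschitz with $|\ip{\omega(x)}{y-x}|\lesssim\norm{y-x}^2$ for $x,y\in E$. Then some function $g$ with Lipschitz gradient on $\R^N$ satisfies $g=0$ and $\nabla g=\omega$ on $E$.
\end{theorem}

\section{Weak Minty-type Inequalities}\label{sec:minty}

\subsection{An Inequality Beyond Star Monotonicity}

The radial vector $w-a$ in \eqref{eq:star} is replaced by vectors that satisfy a logarithmic version of Euler's identity for homogeneous functions.

\begin{definition}[Euler vector]
Let $\mathcal F$ be a finite family of Lipschitz subanalytic functions defined near $x$. A vector $v$ is an \emph{$M$-Euler vector for $\mathcal F$ at $x$} if
\[
 |h'(x;v)-\Lambda(h(x))|\leq M|h(x)|,\qquad\forall~h\in\mathcal F.
\]
\end{definition}

For instance, $(\Lambda(x_1),\dots,\Lambda(x_n))$ is a $0$-Euler vector for the monomials $x^\alpha$. The following estimate is the central step of the paper. It is stated near any point $b$ of zero gap because we shall apply it both at $a$ and at cluster points of the iterates.

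\begin{theorem}[Weak Minty inequality along Euler vectors]\label{thm:key}
Let $a$ be an equilibrium with gap function $G$. Let $b\in P$ satisfy $G(b)=0$ and $G\geq0$ near $b$ in $P$. There is a finite family $\mathcal F$ of Lipschitz subanalytic functions near $b$ with the following property. For every $M>0$ there are $C,\delta>0$ such that
\begin{equation}\label{eq:key}
 \ip{\xi}{v}\geq G(w)\log\frac1{\norm{w-a}}-C\bigl(G(w)+\norm\xi^2\bigr)
\end{equation}
whenever $w\in B(b,\delta)$, $\xi\in T(w)$, and $v$ is an $M$-Euler vector for $\mathcal F$ at $w$.
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Apply Lemma~\ref{lem:fan} at $b$, with $U$ so small that $G\geq0$ on $P\cap U$. There are finitely many cones, so it suffices to treat the points $w=b+\Gamma s$ of one cone $\Delta$ that meets $P\cap U$. Put
\[
 g(s):=f_\Delta(b+\Gamma s)-f(a)+\ip{Ka}{b+\Gamma s-a},
\]
\[
 k(s):=\Gamma^\top K(b+\Gamma s-a)=Ws+k^0.
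\]
The matrix $W:=\Gamma^\top K\Gamma$ is skew-symmetric. Near $0$, the gradient of $g$ is $L$-Lipschitz for some $L>0$, and $g\geq0$ on the nonnegative orthant.

Let $\Gamma^+$ be the pseudoinverse of $\Gamma$, and regard $s=\Gamma^+(w-b)$ as a function on $\R^n$. We include in $\mathcal F$ the function $g(s)$ and all components of
\[
 (\Id-\Gamma\Gamma^+)(w-b),\qquad s,\qquad k(s),\qquad W_{II}s_I\quad(I\subset\{1,\dots,d\}).
\]
The first of these maps vanishes at $w\in\Delta$, so an Euler vector at $w$ has the form $v=\Gamma\nu$. If $d=0$, then $v=0$ and $G(w)=0$, and we are done. Otherwise, write
\[
 \gamma:=g(s)=G(w),\quad u:=\nabla g(s),\quad k:=k(s),\quad\tau:=\Gamma^\top\xi,\quad\eta:=\sqrt\gamma+\norm\tau.
\]
Lemma~\ref{lem:fan} gives $\tau=u+k$. Hence
\begin{equation}\label{eq:split}
 \ip\xi v=\ip\tau\nu=\Lambda(\gamma)+O(\gamma)+\ip k\nu,\qquad\eta^2\lesssim G(w)+\norm\xi^2.
\end{equation}

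If $\eta=0$, \eqref{eq:key} is immediate. The vectors $\tau,\nu$ are bounded and $\gamma\lesssim\norm{w-a}$. Therefore \eqref{eq:key} also holds, with a large $C$, when $\eta$ exceeds any fixed $\eta_0>0$. We may thus assume $0<\eta\leq\eta_0$, with $\eta_0$ and $\delta$ small.

\medskip\noindent
\emph{Step 2: the large components of $k$.} If $s+h\geq0$ and $\max_i|h_i|\leq\eta$, then
\begin{equation}\label{eq:taylor}
 0\leq g(s+h)\leq\gamma+\ip uh+\tfrac L2\norm h^2.
\end{equation}
Moving the $i$th coordinate by $\pm\eta$ shows that $u_i\geq-(1+L/2)\eta$, and that $u_i\leq(1+L/2)\eta$ if $s_i\geq\eta$. Let
\[
 J:=\{i:\,|k_i|>(L+2)\eta\},\qquad I:=\{1,\dots,d\}\setminus J.
\]
For $i\in J$ we have $|u_i|>(L+1)\eta$, and consequently
\[
 u_i>(L+1)\eta,\qquad 0<s_i<\eta,\qquad 0<-k_i\leq u_i+\eta\leq2u_i.
\]
Set $q_i:=s_iu_i-\frac L2s_i^2$ and $m_i:=s_i|k_i|$. Then $q_i\geq s_iu_i/2>0$. Using \eqref{eq:taylor} with $h_J=-s_J$ and $h_I=0$, we get, for $i\in J$,
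\begin{equation}\label{eq:budget}
 \sum_{j\in J}q_j\leq\gamma,\qquad m_i\leq4q_i\leq4\eta^2,\qquad m_i\leq q_i+(1+L/2)\eta s_i.
\end{equation}
For $i\in I$, the smallness of $\delta$ and $\eta_0$ forces $k_i^0=0$. Thus $k_I=W_{II}s_I+W_{IJ}s_J$, and both $W_{II}s_I$ and $W_{JJ}s_J$ are $O(\eta)$.

\medskip\noindent
\emph{Step 3: cancellation.} By skew-symmetry of $W$,
\begin{equation}\label{eq:skew}
 \ip k\nu=\ip{\nu_I}{W_{II}s_I}-\ip{\nu_J}{W_{JJ}s_J}+\sum_{i\in J}\bigl(\nu_ik_i-s_i(W\nu)_i\bigr).
\end{equation}
Put $D:=W_{II}$ and $y:=Ds_I$. The Euler property and \eqref{eq:log} give $D\nu_I=\Lambda(y)+O(\norm y)$. The pseudoinverse $D^+$ is skew-symmetric, so $\ip{\Lambda(y)}{D^+y}=0$. Since $y=DD^+y$,
\[
 \ip{\nu_I}{y}=-\ip{D\nu_I}{D^+y}=O(\norm y^2)=O(\eta^2).
\]
The second term of \eqref{eq:skew} is $O(\eta^2)$ for the same reason.

\medskip\noindent
\emph{Step 4: absorption by the gap.} Let $i\in J$. From $\nu_i=\Lambda(s_i)+O(s_i)$ and $(W\nu)_i=\Lambda(k_i)+O(|k_i|)$ we obtain
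\[
 \nu_ik_i-s_i(W\nu)_i=-m_i\log\frac{|k_i|}{s_i}+O(m_i)=-m_i\log\frac{k_i^2}{\eta^2}-m_i\log\frac{\eta^2}{m_i}+O(\eta^2).
\]
Here $m_i\log(\eta^2/m_i)\leq\eta^2$ and $\log(k_i^2/\eta^2)>0$. Moreover, $s_i\leq4\eta^2/|k_i|$ by \eqref{eq:budget}, so
\[
 \eta s_i\log\frac{k_i^2}{\eta^2}\leq8\eta^2\,\frac{\eta}{|k_i|}\log\frac{|k_i|}{\eta}\leq8\eta^2.
\]
Summing over $J$ and using the first and last inequalities in \eqref{eq:budget} yields
\[
 \ip k\nu\geq-\gamma\log^+\bigl(\norm k^2/\eta^2\bigr)-O(\eta^2),
\]
where $\log^+:=\max\{\log,0\}$. Since $\eta^2\geq\gamma$, \eqref{eq:split} now gives
\[
 \ip\xi v\geq\gamma\log\frac1{\max\{\gamma,\norm k^2\}}-O(\eta^2).
\]
Finally, $\max\{\gamma,\norm k^2\}\lesssim\norm{w-a}$, which proves \eqref{eq:key}.
\end{proof}

To use this estimate in an algorithm, we need Euler vectors that come from a gradient.

\begin{theorem}[Logarithmic potential]\label{thm:potential}
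Let $\mathcal F$ be a finite family of Lipschitz subanalytic functions near $b\in\R^n$. There are $M,\delta>0$, with $\log(1/\delta)\geq M+1$, and a $C^1$ function $\Theta$ on $B(b,\delta)$ such that:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item $\Theta(b)=0$, $\nabla\Theta(b)=0$, and $\Theta$ is $(\log(1/\rho)-M)$-strongly convex on $B(b,\rho)$ for every $\rho\in\,]0,\delta]$;
\item for all $x,y\in B(b,\delta)$, there is an $M$-Euler vector $v$ for $\mathcal F$ at $x$ with
\[
 \norm{\nabla\Theta(y)-v-\Lambda(y-x)}\leq M\norm{y-x}.
\]
In particular, $\nabla\Theta(x)$ is an $M$-Euler vector at $x$.
\end{enumerate}
\end{theorem}

The proof occupies Subsection~\ref{subsec:potential}.

\begin{corollary}\label{cor:hidden}
Let $a$ be an equilibrium and $\varrho>0$. On some ball around $a$ there is a $1$-strongly convex $C^1$ function, minimized at $a$, for which \eqref{eq:hidden} holds.
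\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:key} and~\ref{thm:potential} with $b=a$. Restrict $\Theta$ to $B(a,\rho)$ and divide it by $\log(1/\rho)-\max\{M,C\}$, with $\rho$ so small that this number exceeds $C/\varrho$.
\end{proof}

\subsection{Construction of the Potential}\label{subsec:potential}

Fix a stratification of $\R^N$ as in Theorem~\ref{thm:strat}, and a closed ball $\Omega\supset S^{N-1}$. We first show that tangent vectors with logarithmic increments exist on finite sets.

\begin{lemma}\label{lem:finite}
For any $x_0,\dots,x_N\in S^{N-1}$ there are vectors $e(x_i)$, tangent at $x_i$, such that
\[
 e(x_i)-e(x_l)=\Lambda(x_i-x_l)+O(\norm{x_i-x_l}),\qquad0\leq i,l\leq N,
\]
with a constant independent of the points.
\end{lemma}

\begin{proof}
Let $x_i\in S^{j_i}\setminus S^{j_i-1}$. There are finitely many choices of $(j_0,\dots,j_N)$, so we fix one. Apply Theorem~\ref{thm:unif} to $S^{j_0}\times\dots\times S^{j_N}$ and to the components of all differences $x_i-x_l$. Write $\varphi=(\varphi_0,\dots,\varphi_N)$, and cover $\mathcal M$ by finitely many compact subsets of the resulting charts.

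In one of them, choose $y$ with $\varphi(y)=(x_0,\dots,x_N)$. Let $\bar e$ have components $\Lambda(y_m)$, and put $e(x_i):=D\varphi_i(y)\bar e$. The stratum through $x_i$ is relatively open in $S^{j_i}$, so $\varphi_i$ maps a neighborhood of $y$ into it. Hence $e(x_i)$ is tangent.

If $h=y^\alpha h_0$ with $h_0$ nonvanishing, then $Dh(y)\bar e=\Lambda(h(y))+O(|h(y)|)$, uniformly on the chosen compact sets and also when $h(y)=0$. Apply this to the components of $\varphi_i-\varphi_l$ and use \eqref{eq:log}.
\end{proof}

The next lemma says that, seen from any point, the strata are nearly conical at most scales.

\begin{lemma}\label{lem:dini}
For $x\in\R^N$ and $m\in\mathbb Z$, let $\beta_m(x)$ be the supremum of $\norm{Q_p(p-x)}/\norm{p-x}$ over all $p$ with $e^{-m-1}<\norm{p-x}\leq e^{-m}$. Then $\sum_m\beta_m(x)\lesssim1$, uniformly in $x$.
\end{lemma}

\begin{proof}
The function $\beta(x,s):=\sup\{\norm{Q_p(p-x)}/s:\,\norm{p-x}=s\}$ is definable and takes values in $[0,1]$. Where it is positive, definable choice gives a unit vector $\theta(x,s)$ such that $p:=x+s\theta$ satisfies $\norm{Q_p\theta}\geq\beta/2$.

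Fix $x$. Except at finitely many $s$, the curve $s\mapsto p$ is locally $C^1$ and contained in one stratum. Its derivative $\theta+s\theta'$ is then tangent, so $\beta\leq2s\norm{\theta'}$. The components of $\theta(x,\cdot)$ and the function $\beta(x,\cdot)$ are bounded by $1$, and the number of their intervals of monotonicity is bounded independently of $x$. Hence $\int_0^\infty\beta\,ds/s$ and the total variation of $\beta(x,\cdot)$ are $O(1)$. Finally, $\beta_m(x)$ is at most the sum of this integral and this variation over $[e^{-m-1},e^{-m}]$.
\end{proof}

We now add one quadratic term at each scale.

\begin{lemma}\label{lem:psi}
There are $C>0$ and $\Psi\in C^1(\R^N)$ such that $\Psi$ is $(\log(1/\rho)-C)$-strongly convex on $B(o,\rho)$ for all $o\in S^0$ and all small $\rho$. Moreover, for $x,y\in\Omega$ and $r:=\norm{y-x}$, there is a stratified field $\zeta$ with $\Lip(\zeta)\lesssim1$ such that
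\begin{equation}\label{eq:S1}
 \nabla\Psi(y)-\nabla\Psi(x)=\Lambda(y-x)+\zeta(x)+O(r),
\end{equation}
and
\begin{equation}\label{eq:S2}
 \Pi_x(y-x)=0\quad\Longrightarrow\quad\nabla\Psi(y)-\nabla\Psi(x)=\Lambda(y-x)+O(r).
\end{equation}
\end{lemma}

\begin{proof}
For $k\geq0$, put $\rho_k:=e^{-k}$. Take a smooth partition of unity $\{\chi_{k,z}\}_z$, indexed by a lattice, with uniformly bounded overlap, supports in $B(z,\rho_k)$, and derivatives of order $l\leq2$ of size $O(\rho_k^{-l})$. For each $(k,z)$, let $i$ be the least index such that $S^i$ meets $\overline B(z,3\rho_k)$. Choose $p=p_{k,z}$ in this intersection, so that $p\in S^i\setminus S^{i-1}$. Define
\[
 \Psi_k(x):=\frac12\sum_z\chi_{k,z}(x)\norm{Q_p(x-p)}^2,\qquad\Psi:=\sum_{k\geq0}\Psi_k.
\]
Since $\Psi_k=O(\rho_k^2)$ and $\nabla\Psi_k=O(\rho_k)$, the function $\Psi$ is $C^1$.

On the support of $\chi_{k,z}$ we have $\norm{x-p}\leq4\rho_k$. The terms of $\nabla^2\Psi_k$ that contain derivatives of $\chi_{k,z}$ are therefore $O(\norm{Q_p(x-p)}/\rho_k)$. Thus
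\[
 \nabla^2\Psi_k(x)=\sum_z\chi_{k,z}(x)Q_p+E_k(x),\qquad\norm{E_k(x)}\lesssim\sum_{m\geq k-2}e^{k-m}\beta_m(x).
\]
Lemma~\ref{lem:dini} gives $\sum_k\norm{E_k(x)}\lesssim1$. The matrix $\sum_z\chi_{k,z}(x)Q_p$ is positive semidefinite, and it equals $\Id$ if $d_0(x)\leq\rho_k$. Hence all sufficiently long partial sums of $\Psi$ have the asserted strong convexity, and so does $\Psi$.

For $r=0$ or $r>1$, \eqref{eq:S1} and \eqref{eq:S2} hold with $\zeta=0$. Let $0<r\leq1$. The scales $\rho_k<r$ contribute $O(r)$ to $\nabla\Psi(y)-\nabla\Psi(x)$. There are $\log(1/r)+O(1)$ other scales. Integrating their Hessians along $[x,y]$ gives
\begin{equation}\label{eq:R}
 \nabla\Psi(y)-\nabla\Psi(x)=\Lambda(y-x)-R(y-x)+O(r),\qquad R:=\sum_{k:\,\rho_k\geq r}\sum_z\mu_{k,z}\Pi_p,
\end{equation}
where $\mu_{k,z}$ is the average of $\chi_{k,z}$ on $[x,y]$.

Consider a nonzero term of $R$, with $p\in S^i\setminus S^{i-1}$ and necessarily $i\geq1$. Then $\norm{x-z}\leq2\rho_k$, so $\norm{x-p}\leq5\rho_k$. By minimality of $i$, the number $d:=d_{i-1}(x)$ exceeds $\rho_k$. For each unit vector $t$ there is a stratified field $\zeta_{k,z}$ with
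\[
 r\Lip(\zeta_{k,z})+\norm{\zeta_{k,z}(x)-\Pi_pt}\lesssim\rho_k/d.
\]
Indeed, if $d\leq10\rho_k$, take $\zeta_{k,z}=0$. Otherwise $d_{i-1}(p)\geq d/2$, and \eqref{eq:ext} applies to $\Pi_pt$.

For each $i$, the sum of $\rho_k/d_{i-1}(x)$ over the scales $\rho_k<d_{i-1}(x)$ is at most $2$. Since $\sum_z\mu_{k,z}=1$, the stratified field $\zeta_t:=\sum\mu_{k,z}\zeta_{k,z}$ satisfies
\[
 r\Lip(\zeta_t)+\norm{\zeta_t(x)-Rt}\lesssim1.
\]
Taking $t=(y-x)/r$ and $\zeta=-r\zeta_t$ in \eqref{eq:R} proves \eqref{eq:S1}. Since $Q_x\zeta_t(x)=0$ for every $t$, we also have $\norm{Q_xR}\lesssim1$. As $R$ is symmetric, $\norm{RQ_x}\lesssim1$, which proves \eqref{eq:S2}.
\end{proof}

It remains to make the gradient tangent without changing its logarithmic part.

\begin{lemma}\label{lem:correction}
There is a function $\Phi$ with Lipschitz gradient on $\R^N$ such that $\nabla(\Psi+\Phi)$ is stratified.
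\end{lemma}

\begin{proof}
Estimates \eqref{eq:S1} and \eqref{eq:S2} persist for $V:=\nabla(\Psi+\Phi)$ whenever $\nabla\Phi$ is Lipschitz. Since $S^0$ is finite, we may start with a $\Phi$ for which $V=0$ on $S^0$.

\medskip\noindent
\emph{Step 1. If $1\leq j<N$ and $V$ is tangent on $S^{j-1}$, then $\omega(x):=Q_xV(x)$ is Lipschitz on $S^j$.}

Let $x\in S^j\setminus S^{j-1}$ and $y\in S^j$, and put $d:=d_{j-1}(x)$ and $r:=\norm{y-x}$. Set $x_j:=x$. For $i=j,\dots,1$, let $x_{i-1}$ be a point of $S^{i-1}$ nearest to $x_i$. Apply Lemma~\ref{lem:finite} to $x_0,\dots,x_j,y$, and put $Z:=V-e$ at these points. The vector $x_i-x_{i-1}$ is normal to the stratum through $x_{i-1}$, so \eqref{eq:S2} gives
\begin{equation}\label{eq:chain}
 \norm{Z(x_i)-Z(x_{i-1})}\lesssim\norm{x_i-x_{i-1}}=d_{i-1}(x_i).
\end{equation}

For $i<j$, the vector $Z(x_i)$ is tangent. We claim that $Z(x_i)=\zeta_i(x_i)$ for a stratified field $\zeta_i$ with $\Lip(\zeta_i)\lesssim1$. Take $\zeta_0=0$, and take $\zeta_i=\zeta_{i-1}$ if $x_i=x_{i-1}$. Otherwise $x_i\in S^i\setminus S^{i-1}$, and the tangent vector $Z(x_i)-\zeta_{i-1}(x_i)$ is $O(d_{i-1}(x_i))$ by \eqref{eq:chain}. Adding its extension \eqref{eq:ext} to $\zeta_{i-1}$ proves the claim.

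With $\zeta:=\zeta_{j-1}$, \eqref{eq:chain} yields $Z(x)=\zeta(x)+O(d)$. Since $e$ and $\zeta$ are tangent, $\omega(x)=Q_xZ(x)=O(d)$. Thus $\norm\omega\lesssim d_{j-1}$ on $S^j$, which settles the case $r\geq d/2$.

If $r<d/2$, then $d_{j-1}(y)\geq d/2$. The identity $Q_y-Q_x=Q_y\Pi_x-\Pi_yQ_x$ and \eqref{eq:angle} give $\norm{Q_y-Q_x}\lesssim r/d$. Now write
\[
 \omega(y)-\omega(x)=Q_y\bigl(Z(y)-Z(x)\bigr)+Q_y\bigl(\zeta(x)-\zeta(y)\bigr)+(Q_y-Q_x)\bigl(Z(x)-\zeta(x)\bigr).
\]
The first term is $O(r)$ by Lemma~\ref{lem:finite} and by \eqref{eq:S1} with $x$ and $y$ interchanged. The other two are $O(r)$ by the preceding bounds.

\medskip\noindent
\emph{Step 2. Correction on $S^j$.} Write $S^j=E_1\cup\dots\cup E_q$ as in Theorem~\ref{thm:kurdyka}. Suppose that $V$ is tangent on $F:=S^{j-1}\cup E_1\cup\dots\cup E_{l-1}$. By Step~1, $\omega$ is Lipschitz on $S^j$, and it vanishes on $F$. We check that
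\[
 |\ip{\omega(x)}{y-x}|\lesssim\norm{y-x}^2,\qquad x,y\in F\cup E_l.
\]
If $x$ or $y$ belongs to $F$, then $\norm{\omega(x)}\lesssim\norm{y-x}$. Otherwise, join $x$ to $y$ in $E_l$ by a unit-speed arc $\alpha$ of length $O(\norm{y-x})$. Almost everywhere, either $\alpha\in S^{j-1}$ or $\alpha'$ is tangent. In both cases $\ip{\omega(\alpha)}{\alpha'}=0$, and so
\[
 \ip{\omega(x)}{y-x}=\int\ip{\omega(x)-\omega(\alpha)}{\alpha'}=O(\norm{y-x}^2).
\]
Theorem~\ref{thm:whitney} provides $g$ with Lipschitz gradient and $\nabla g=\omega$ on $F\cup E_l$. Replacing $\Phi$ by $\Phi-g$ makes $V$ tangent on $F\cup E_l$. After finitely many such corrections, $V$ is tangent on $S^{N-1}$, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Let $U$ be a small closed ball around $b$, and let $N:=n+1$. Apply Theorem~\ref{thm:strat} to $\{(b,0)\}$, to $U\times\{0\}$, and to the graphs over $U$ of the functions in $\mathcal F$. Let $\widehat\Theta:=\Psi+\Phi$ be given by Lemmas~\ref{lem:psi} and~\ref{lem:correction}, and set
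\[
 \Theta(x):=\widehat\Theta(x,0)-\widehat\Theta(b,0).
\]
Since $(b,0)\in S^0$, assertion (a) holds for large $M$ and small $\delta$.

Let $x,y$ be interior points of $U$. Tangent vectors at points of $U\times\{0\}$ have last coordinate zero. Let $\zeta$ be the field in \eqref{eq:S1} for the points $(x,0)$ and $(y,0)$. Put $V:=\nabla\widehat\Theta+\zeta$ and write $V(x,0)=(v,0)$. Then
\[
 \nabla\Theta(y)=v+\Lambda(y-x)+O(\norm{y-x}).
\]
For $h\in\mathcal F$, the vector $(0,h(x))$ is normal to the stratum through $(x,0)$. By \eqref{eq:S2} and the Lipschitz bound on $\zeta$,
\[
 V(x,h(x))=\bigl(v,\Lambda(h(x))\bigr)+O(|h(x)|).
\]
The left-hand side is the velocity of a $C^1$ curve in the graph of $h$, so it has the form $(\tilde v,h'(x;\tilde v))$. Since $\tilde v-v=O(|h(x)|)$ and $h'(x;\cdot)$ is Lipschitz, $h'(x;v)=\Lambda(h(x))+O(|h(x)|)$. This proves (b).
\end{proof}

\section{The Inexact Proximal Point Algorithm}\label{sec:ppa}

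\subsection{The Algorithm and Fundamental Estimates}

We allow both the absolute errors of \cite{BLY,Rock} and the relative errors of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}.

\begin{algorithm}[ht]
\caption{Inexact proximal point algorithm with absolute and relative errors}\label{alg:ppa}
\textbf{Input:} $w_0\in\R^n$, $\sigma\in[0,1[$, parameters $c_k\geq\underline c>0$, and tolerances $\varepsilon_k\geq0$ with $\sum_k\varepsilon_k<+\infty$.

\textbf{Iteration:} Select $p_k\in\overline B(w_k,\varepsilon_k)$ and $(z_k,\xi_k)\in\gph(T)$ with
\[
 \norm{z_k+c_k\xi_k-p_k}\leq\sigma r_k,\qquad r_k:=\norm{z_k-p_k},
\]
and put $w_{k+1}:=p_k-c_k\xi_k$.
\end{algorithm}

For $\sigma=0$ we get $w_{k+1}=z_k\in J_{c_k}(p_k)$, which is the method of \cite{BLY}. In general,
\begin{equation}\label{eq:step}
 \norm{w_{k+1}-z_k}\leq\sigma r_k,\qquad c_k\norm{\xi_k}\leq2r_k.
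\end{equation}
In this section, $a$ is an equilibrium and $G$ is its gap function. A \emph{step} is a tuple $(p,z,\xi,w,c)$ with $c>0$, $\xi\in T(z)$, $w=p-c\xi$ and $\norm{w-z}\leq\sigma r$, where $r:=\norm{p-z}$.

\begin{lemma}[Decrease of the potential]\label{lem:descent}
Let $b\in P$ satisfy $G(b)=0$ and $G\geq0$ near $b$ in $P$. There are $C,\delta>0$ and a $1$-Lipschitz function $\Theta$ on $B(b,\delta)$, with $\Theta(b)=0$ and $\Theta\geq\frac12\norm{\cdot-b}^2$, such that:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item every step with $p,z,w\in B(b,\delta)$ satisfies $G(z)\geq0$ and
\[
 \Theta(p)-\Theta(w)\geq cG(z)\Bigl(\log\frac1{\norm{z-a}}-C\Bigr)+r^2\Bigl(\frac{1-\sigma^2}2\log\frac1r-C-\frac Cc\Bigr);
\]
\item if $b=a$ and $\underline c>0$, then, for all sufficiently small $\rho>0$, every step with $c\geq\underline c$, $p\in B(a,\rho)$ and $r\leq\rho$ satisfies $z,w\in B(a,3\rho)\subset B(a,\delta)$ and
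\begin{equation}\label{eq:descent}
 \Theta(w)+cG(z)+r^2\leq\Theta(p).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\mathcal F$ from Theorem~\ref{thm:key} and $\Theta$ from Theorem~\ref{thm:potential}. For small $\delta$, the function $\Theta$ has the stated bounds and $G\geq0$ on $P\cap B(b,\delta)$.

If $r=0$, then $\xi=0$ and $p=w$, and (a) follows from \eqref{eq:key} with $v=\nabla\Theta(z)$. Let $r>0$. Each $y\in[w,p]$ satisfies $\norm{y-z}\leq r$. By Theorem~\ref{thm:potential}(b) and \eqref{eq:log},
\[
 \nabla\Theta(y)=v+\log(1/r)(y-z)+O(r)
\]
for some $M$-Euler vector $v$ at $z$. Take the inner product with $c\xi=p-w$. Using \eqref{eq:key} and $c\norm\xi\leq2r$, and enlarging $C$, we get
\[
 \ip{p-w}{\nabla\Theta(y)}\geq cG(z)\Bigl(\log\frac1{\norm{z-a}}-C\Bigr)+\log\frac1r\,\ip{p-w}{y-z}-\Bigl(C+\frac Cc\Bigr)r^2.
\]
Average over $y\in[w,p]$. The left-hand side becomes $\Theta(p)-\Theta(w)$. The average of $\ip{p-w}{y-z}$ is $\frac12(r^2-\norm{w-z}^2)\geq\frac12(1-\sigma^2)r^2$, and $\log(1/r)>0$. This proves (a).

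For (b), choose $\rho$ so small that both large parentheses in (a) are at least $1$.
\end{proof}

A cluster point of the iterates need not be an equilibrium (Remark~\ref{rem:limit}). The potential centered at it nevertheless captures the sequence.

\begin{proposition}[Convergence criterion]\label{prop:criterion}
Suppose that a sequence generated by Algorithm~\ref{alg:ppa} satisfies $\sum_k(c_k|G(z_k)|+r_k^2)<+\infty$. Let $b$ be a cluster point of $\{w_k\}_k$ such that $G\geq0$ near $b$ in $P$. Then $w_k\to b$, $0\in T(b)$ and $G(b)=0$.
\end{proposition}

\begin{proof}
We have $r_k\to0$ and $G(z_k)\to0$. By \eqref{eq:step}, $\xi_k\to0$, and the points $p_k,z_k,w_{k+1}$ are at vanishing distance from $w_k$. Hence $b\in P$, $G(b)=0$ and $0\in T(b)$.

Apply Lemma~\ref{lem:descent}(a) at $b$. Both logarithms there are bounded below. Thus, for large $k$ with $w_k\in B(b,\delta/2)$, we have $w_{k+1}\in B(b,\delta)$ and
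\[
 \Theta(w_{k+1})\leq\Theta(w_k)+\eta_k,\qquad\eta_k:=\varepsilon_k+C'\bigl(c_k|G(z_k)|+r_k^2\bigr),
\]
with a constant $C'$. The numbers $\eta_k$ are summable. Given $\theta\in\,]0,\delta/2[$, choose a large $l$ with $w_l\in B(b,\theta)$ and $\Theta(w_l)+\sum_{k\geq l}\eta_k<\theta^2/2$. Since $\Theta\geq\frac12\norm{\cdot-b}^2$, induction gives $w_k\in B(b,\theta)$ for all $k\geq l$.
\end{proof}

\subsection{Convergence and Existence near an Equilibrium}

The resolvent may contain points far from $a$, so a local theorem has to restrict the length of the steps. No other selection rule is imposed.

\begin{theorem}[Local convergence at every equilibrium]\label{thm:local}
Let $f$ be of class $\mathcal P$, $P$ a polyhedron, $K$ skew-symmetric, and $a$ an equilibrium. Fix $\underline c>0$ and $\sigma\in[0,1[$. There is $\rho>0$ such that, for every $\varepsilon\in\,]0,\rho]$, the following holds. Suppose that a sequence generated by Algorithm~\ref{alg:ppa} satisfies
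\[
 D:=\norm{w_0-a}+\sum_k\varepsilon_k\leq\frac{\varepsilon^2}8,\qquad\text{and}\qquad r_k\leq\rho\ \text{ whenever }p_k\in B(a,\varepsilon).
\]
Then:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item $\norm{w_k-a}\leq\sqrt{2D}<\varepsilon$ for all $k$;
\item $G(z_k)\geq0$ and $\sum_k(c_kG(z_k)+r_k^2)\leq D$; in particular,
\[
 \min_{k<m}G(z_k)\leq\frac{D}{\underline c\,m},\qquad\min_{k<m}\norm{\xi_k}\leq\frac2{\underline c}\sqrt{\frac Dm};
\]
\item $w_k$ converges to a point $b\in\zer(T)$ with $G(b)=0$;
\item if $f$ is differentiable and $P=\R^n$, then $b$ is an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Theta$ and $\rho\leq1$ from Lemma~\ref{lem:descent}(b), with $G\geq0$ on $P\cap B(a,3\rho)$. We show by induction that $w_k\in B(a,3\rho)$, that $G(z_j)\geq0$ for $j<k$, and that
\[
 \Theta(w_k)+\sum_{j<k}\bigl(c_jG(z_j)+r_j^2\bigr)\leq\norm{w_0-a}+\sum_{j<k}\varepsilon_j.
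\]
For $k=0$, this holds because $\Theta$ is $1$-Lipschitz. If it holds for $k$, then $\norm{w_k-a}\leq\sqrt{2D}\leq\varepsilon/2$. Hence $p_k\in B(a,\varepsilon)$ and $r_k\leq\rho$. Now \eqref{eq:descent} and $\Theta(p_k)\leq\Theta(w_k)+\varepsilon_k$ give the claim for $k+1$. Together with \eqref{eq:step}, this proves (a) and (b).

The sequence has a cluster point in $B(a,\rho)$, so Proposition~\ref{prop:criterion} gives (c). In case (d), $b$ is a local minimizer of $G$, so $\nabla G(b)=0$. Since $0=T(b)=\nabla G(b)+K(b-a)$, we get $Kb=Ka$. Therefore $b$ has the same gap function as $a$.
\end{proof}

Steps of the required kind exist, on a neighborhood that does not depend on $c$. The proof follows the scheme of \cite{BLY}, an a priori bound followed by a fixed point theorem, with \eqref{eq:descent} supplying the bound for large parameters.

\begin{proposition}[Existence of local steps]\label{prop:existence}
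There is $\delta_0>0$ such that, for all $c>0$ and all $p\in B(a,\delta_0)$, the set $J_c(p)$ contains a point $z$ with $\norm{z-a}^2\leq2\norm{p-a}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:fan} at $a$. For $z\in P$ near $a$, the segment $[a,z]$ lies in the closure of the cone containing $z$. Taylor's inequality along this segment and the skew-symmetry of $K$ give $L>0$ with
\[
 \ip\xi{z-a}\geq G(z)-\tfrac L2\norm{z-a}^2\geq-\tfrac L2\norm{z-a}^2,\qquad\xi\in T(z).
\]
Choose $\rho\leq1$ so that this holds on $B(a,\rho)$ and Lemma~\ref{lem:descent}(b) holds with $\sigma=0$ and $\underline c=1/L$. Put $\delta_0:=\rho^2/32$ and let $p\in B(a,\delta_0)$.

Let $t>0$ and $z\in J_t(p)\cap B(a,\rho/2)$. If $t\leq1/L$, then $\ip{p-a}{z-a}\geq\frac12\norm{z-a}^2$, so $\norm{z-a}\leq2\norm{p-a}$. If $t\geq1/L$, then $\frac12\norm{z-a}^2\leq\Theta(z)\leq\Theta(p)\leq\norm{p-a}$. In both cases,
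\begin{equation}\label{eq:apriori}
 \norm{z-a}^2\leq2\norm{p-a}\leq(\rho/4)^2.
\end{equation}

Let $\pi$ be the projection onto $P$. Let $\theta:\R^n\to[0,1]$ be continuous, equal to $1$ on $\overline B(a,\rho/4)$, and equal to $0$ outside $B(a,\rho/2)$. The map
\[
 y\mapsto p-c\,\theta(\pi y)\bigl(\partial f(\pi y)+K\pi y\bigr)
\]
is upper semicontinuous, has bounded range, and has nonempty compact convex values. By Kakutani's theorem it has a fixed point $y$. Put $z:=\pi y$ and $t:=c\theta(z)$.

If $t=0$, then $y=p$ and $\norm{z-a}<\delta_0$, which contradicts $\theta(z)=0$. Hence $t>0$ and $z\in B(a,\rho/2)$. Since $y-z\in N_P(z)$, we have $z\in J_t(p)$. By \eqref{eq:apriori}, $\theta(z)=1$, so $t=c$.
\end{proof}

\subsection{Global Convergence from a Single Zero}

For general operators, star monotonicity at one zero does not give convergence of the whole sequence \cite[Section~4.4]{BLY}. For the operators considered here, one zero suffices if the radial inequality controls the gap.

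\begin{theorem}[Global convergence]\label{thm:global}
Let $f$ be of class $\mathcal P$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:quasar}
 \ip\xi{w-a}\geq\kappa G(w)\geq0,\qquad\forall~(w,\xi)\in\gph(T).
\end{equation}
Then every sequence generated by Algorithm~\ref{alg:ppa}, from any initial point and with any selections, converges to a point $b\in\zer(T)$ with $G(b)=0$.
\end{theorem}

\begin{proof}
Expanding the squares gives
\begin{align*}
 \norm{p_k-a}^2-\norm{w_{k+1}-a}^2&=2c_k\ip{\xi_k}{z_k-a}+r_k^2-\norm{w_{k+1}-z_k}^2\\
 &\geq2\kappa c_kG(z_k)+(1-\sigma^2)r_k^2.
\end{align*}
Since $\norm{p_k-a}\leq\norm{w_k-a}+\varepsilon_k$ and $\sum_k\varepsilon_k<+\infty$, the sequence is bounded and the right-hand side is summable. Apply Proposition~\ref{prop:criterion} at any cluster point.
\end{proof}

\section{Applications to Nonsmooth Minimax Problems}\label{sec:minimax}

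\subsection{Proximal, Primal--Dual and Extragradient Methods}

The saddle operator of \eqref{eq:minimax} is
\[
 T_{\mathcal L}(x,y):=\bigl(\partial\phi_0(x)+N_X(x)-A^\top y\bigr)\times\bigl(\partial\psi_0(y)+N_Y(y)+Ax\bigr).
\]
It has the form \eqref{eq:T}, with $f(x,y)=\phi_0(x)+\psi_0(y)$, $P=X\times Y$ and $K(x,y)=(-A^\top y,Ax)$. The gap function of $a=(x^\ast,y^\ast)\in P$ is $G(x,y)=\mathcal L(x,y^\ast)-\mathcal L(x^\ast,y)$. Hence $a$ is an equilibrium exactly when it is a \emph{local saddle point}, that is,
\[
 \mathcal L(x^\ast,y)\leq\mathcal L(x^\ast,y^\ast)\leq\mathcal L(x,y^\ast),\qquad\forall~x\in X\cap\mathcal U,~\forall~y\in Y\cap\mathcal V,
\]
for some closed neighborhoods $\mathcal U$ of $x^\ast$ and $\mathcal V$ of $y^\ast$. For a global saddle point, these may be the whole spaces.

We call a method \emph{locally convergent at $a$} if, for every $\varepsilon>0$, all its sequences that start sufficiently close to $a$ remain in $B(a,\varepsilon)$ and converge to a zero $b$ of $T_{\mathcal L}$ with $G(b)=0$.

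\begin{corollary}[Local convergence at every saddle point]\label{cor:minimax}
Let $X,Y$ be polyhedra, let $\phi_0,\psi_0$ be of class $\mathcal P$, and let $a$ be a local saddle point. The following methods are locally convergent at $a$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item The proximal point algorithm with $c_k\geq\underline c>0$, where $w_{k+1}$ is a point of $J_{c_k}(w_k)$ nearest to $w_k$.

\item The Chambolle--Pock method \cite{ChP}, with $\alpha,\beta>0$ and $\alpha\beta\norm A^2<1$:
\begin{align*}
 x_{k+1}&\in\operatorname*{argmin}_{x\in X\cap\mathcal U}\Bigl\{\mathcal L(x,y_k)+\tfrac1{2\alpha}\norm{x-x_k}^2\Bigr\},\\
 y_{k+1}&\in\operatorname*{argmax}_{y\in Y\cap\mathcal V}\Bigl\{\mathcal L(2x_{k+1}-x_k,y)-\tfrac1{2\beta}\norm{y-y_k}^2\Bigr\}.
\end{align*}

\item Tseng's method \cite{Ts}, provided that $f=h+g$ with $g$ convex and $h$ differentiable, that $F:=\nabla h+K$ is $L$-Lipschitz near $a$, and that $0<c<1/L$:
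\[
 z_k=\bigl(\Id+c(\partial g+N_P)\bigr)^{-1}\bigl(w_k-cF(w_k)\bigr),\qquad w_{k+1}=z_k-c\bigl(F(z_k)-F(w_k)\bigr).
\]
For $g=0$ and $P=\R^n$, this is the extragradient method \cite{Ko}.
\end{enumerate}
If $\phi_0,\psi_0$ are differentiable and there are no constraints, the limit is a local saddle point.
\end{corollary}

\begin{proof}
In each case we identify the method with Algorithm~\ref{alg:ppa}, with $\varepsilon_k=0$. We also show that $r_k$ is uniformly small when $w_k$ is close to $a$. Theorem~\ref{thm:local} then applies for all small $\varepsilon$.

(a) Here $\sigma=0$. The set $J_{c_k}(w_k)$ is closed. By Proposition~\ref{prop:existence}, it is nonempty and $r_k\leq\norm{w_k-a}+\sqrt{2\norm{w_k-a}}$.

(b) Up to a constant, the first objective is $\mathcal L(x,y^\ast)+\frac1{2\alpha}\norm{x-\hat x}^2$, where $\hat x:=x_k+\alpha A^\top(y_k-y^\ast)$. Since $x^\ast$ minimizes $\mathcal L(\cdot,y^\ast)$ on $X\cap\mathcal U$, minimizers exist, and they satisfy $\norm{x_{k+1}-\hat x}\leq\norm{x^\ast-\hat x}$. The second subproblem is treated in the same way, so $\norm{w_{k+1}-a}\lesssim\norm{w_k-a}$. In particular, the constraints $\mathcal U,\mathcal V$ are inactive near $a$. The optimality conditions read
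\[
 H(w_k-w_{k+1})\in T_{\mathcal L}(w_{k+1}),\qquad H:=\begin{pmatrix}\alpha^{-1}\Id&A^\top\\A&\beta^{-1}\Id\end{pmatrix}\succ0,
\]
which is the proximal reformulation of He and Yuan \cite{HY}. In the variable $H^{1/2}w$, this is the exact proximal point algorithm with $c_k=1$ for the data $f\circ H^{-1/2}$, $H^{1/2}P$ and $H^{-1/2}KH^{-1/2}$. These satisfy our standing assumptions, and the change of variables preserves equilibria and the gap.

(c) The vector $\xi_k:=(w_k-w_{k+1})/c$ belongs to $T_{\mathcal L}(z_k)$. The resolvent of $\partial g+N_P$ is nonexpansive and maps $a-cF(a)$ to $a$, so $\norm{z_k-a}\leq2\norm{w_k-a}$. Finally,
\[
 \norm{z_k+c\xi_k-w_k}=c\norm{F(z_k)-F(w_k)}\leq cL\,r_k,
\]
so we may take $\sigma=cL$.
\end{proof}

\begin{corollary}[Quasar-convex--concave problems without uniqueness]\label{cor:quasar}
Let \eqref{eq:minimax} be unconstrained, with $\phi_0,\psi_0$ of class $\mathcal P$ and a global saddle point $(x^\ast,y^\ast)$. Suppose that $\mathcal L(\cdot,y^\ast)$ and $-\mathcal L(x^\ast,\cdot)$ are quasar-convex with respect to $x^\ast$ and $y^\ast$, in the sense of \cite[Definition~5.1]{BLY}. Then every sequence generated by Algorithm~\ref{alg:ppa} converges to a zero of $T_{\mathcal L}$ with zero gap. If $\phi_0,\psi_0$ are differentiable, the limit is a global saddle point.
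\end{corollary}

\begin{proof}
By \cite[Proposition~5.3(b)]{BLY}, a locally Lipschitz function $h$ that is $\kappa$-quasar-convex with respect to $\bar x$ satisfies $\ip u{x-\bar x}\geq\kappa(h(x)-h(\bar x))$ for $u\in\partial h(x)$. Add this inequality for the two partial functions and use the skew-symmetry of $K$. This gives \eqref{eq:quasar}, so Theorem~\ref{thm:global} applies. The last assertion follows as in Theorem~\ref{thm:local}(d).
\end{proof}

\subsection{Comparison and Sharpness}

\begin{example}[A degenerate saddle point]\label{ex:degenerate}
Let $\mathcal L(x,y):=(x_2+x_3-x_1^2)^4-x_3y$ on $\R^3\times\R$. The origin is a global saddle point, and Corollary~\ref{cor:minimax} applies. At $w=(s,s^2+t,0,0)$ with $t=s^2/2$,
\[
 T_{\mathcal L}(w)=4t^3(-2s,1,1,0),\qquad\ip{T_{\mathcal L}(w)}w=-4t^4.
\]
Thus $\ip{T_{\mathcal L}(w)}w/\norm{T_{\mathcal L}(w)}^2\to-\infty$ as $s\to0$. The weak Minty condition at $0$, and hence local cohypomonotonicity, fails for every parameter. All zeros satisfy $x_2+x_3=x_1^2$, so their distance from $w$ is at least a constant times $t$. Metric subregularity therefore fails as well.
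\end{example}

The next two examples show that Theorem~\ref{thm:local} fails for general couplings and for curved nonsmoothness.

\begin{example}[Cubic coupling]\label{ex:cubic}
The origin is a global saddle point of $\mathcal L(x,y):=x^2y+xy^2$ on $\R^2$. The operator $T:=(\partial_x\mathcal L,-\partial_y\mathcal L)$ satisfies $T(s,-s)=(-s^2,s^2)$. Fix $c>0$. If $0<s_k\leq1/(4c)$, there is $s_{k+1}\in\,]s_k,2s_k]$ with $s_k=s_{k+1}-cs_{k+1}^2$. The points $(s_k,-s_k)$ are exact proximal iterates, with steps of length $O(s_k)$. The recursion has no positive fixed point, so $s_k$ eventually exceeds $1/(4c)$, however small $s_0>0$ is.
\end{example}

\begin{example}[Curved constraints and curved kinks]\label{ex:curved}
Let $X=Y:=\{u\in\R^2:\,u_2\geq u_1^2\}$ and $\phi_0(u)=\psi_0(u):=u_2-u_1^2$, and put
\[
 \mathcal L(x,y):=\phi_0(x)-\psi_0(y)+x_2y_1+x_1y_2.
\]
The constraints are convex, the coupling is bilinear, and the origin is a global saddle point. For $w(s):=(s,s^2,-s,s^2)$ and $\mu\in[0,1]$,
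\[
 \xi:=(s^2-2\mu s,\ \mu-s,\ 2\mu s-s^2,\ \mu-s)\in T_{\mathcal L}(w(s)).
\]
Fix $c>0$. The equation $w(t)=w(s)+c\xi$ is equivalent to
\[
 \mu=s-\frac{s^2-t^2}c,\qquad(s-t)\bigl(1+2s(s+t)\bigr)=cs^2.
\]
Let $0<t\leq t_0:=\min\{1/4,1/(4c)\}$. By the intermediate value theorem, the second equation has a solution $s\in\,]t,2t]$. It satisfies $(s^2-t^2)/c\leq2s^3\leq s$, so $\mu\in[0,1]$. As in Example~\ref{ex:cubic}, the resulting exact proximal sequence $w(s_k)$ has steps of length $O(s_k)$ and reaches $s_k>t_0$ from any $s_0\in\,]0,t_0]$.

The same sequence works for the unconstrained problem with $\phi_0(u)=\psi_0(u):=|u_2-u_1^2|$. In both problems $T_{\mathcal L}+2\Id$ is monotone. For $c<1/2$ the proximal step is therefore unique, so no selection rule can prevent the escape.
\end{example}

\begin{remark}[The limit in the constrained case]\label{rem:limit}
The hypotheses of Theorem~\ref{thm:local}(d) cannot simply be dropped. The origin is a saddle point of $\mathcal L(x,y):=x_1x_2-x_1y$ on $\R^2_+\times\R$. For every $s>0$, the point $(0,s,s)$ is a zero of $T_{\mathcal L}$ with zero gap, and so gives a constant proximal sequence. It is not a local saddle point, because $\mathcal L(x,s)=x_1(x_2-s)$ takes negative values at feasible points arbitrarily close to $(0,s)$.
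\end{remark}

\section{Conclusions}\label{sec:conclusions}

For finite-dimensional minimax problems with bilinear coupling, polyhedral constraints and data of class $\mathcal P$, the saddle point property alone implies a weak Minty inequality with respect to a strongly convex potential. This gives local existence of proximal steps for all parameters, and local convergence of the proximal, primal--dual and extragradient methods in Corollary~\ref{cor:minimax}. Neither the bilinear coupling nor the polyhedral structure can be omitted.

The potential enters only the analysis, and our construction does not estimate the size of the neighborhood of convergence. Explicit radii, and rates for the distance to the limit, remain to be determined.

\end{document}
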